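# A first-moment proof of the approximation theorem for sample-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-David (2007) showed that a clustering problem with a local, complete and α-covering description scheme can be α-approximated from a sample whose size does not depend on the domain. We give a short, self-contained proof. It computes one expectation and applies Markov's inequality once, with no uniform convergence theorem and no other tail bound. The argument treats multiplicative and additive coverage together, and its error term does not depend on α. At the sample size given in the original theorem we obtain additive error $2\epsilon$, where the original proof obtains $(\alpha+1)\epsilon$. The original statement claims error $\epsilon$ at that sample size, and we show by an example that this constant is incorrect.

**Keywords** Sample-based clustering · Description schemes · Sample compression · k-median clustering · k-means clustering

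## 1 Introduction

This paper concerns the following question:

> A learner sees an i.i.d. sample, tries every clustering that can be described by a few of the sample points, and keeps the one that is cheapest on the sample. Why should that clustering be cheap for the unknown distribution?

The central result of Ben-David (2007, Theorem 5) gives an answer. Suppose that, on every sample, some clustering described by $\ell$ sample points comes within a factor α of the optimum. Then, with high probability, the learner comes within the same factor of the optimum for the distribution, up to a small additive error. For $K$-median, this removed the dependence on the input size from the sample bound of Mishra, Oblinger and Pitt (2001). Czumaj and Sohler (2007) independently obtained bounds of that kind for several metric objectives.

The shortest earlier proofs that we know follow the standard sample compression argument (Littlestone and Warmuth, 1986; Graepel, Herbrich and Shawe-Taylor, 2005; Shalev-Shwartz and Ben-David, 2014, Chapter 30). David, Moran and Yehudayoff (2016) give a concise version for bounded losses and additive approximation. That argument has four stages:

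1. Apply a concentration inequality to each candidate, on the sample points that do not describe it.
2. Account for the omitted points and take a union bound, obtaining uniform convergence over the candidates.
3. Apply a concentration inequality a second time, to an optimal clustering.
4. Divide the accuracy and confidence between the two estimates, and chain them through the coverage assumption.

Our proof never estimates the risk of any clustering. We write down a single nonnegative random variable that is small on average and large whenever the learner fails. It is small on average by independence, and large on failure by coverage and the concavity of the logarithm. The whole proof is given in Section 3 and uses no auxiliary lemma.

### 1.1 Relation to earlier statements and techniques

One constant in the original statement needs correcting. Ben-David's Theorem 5 asserts risk at most $\alpha\,Opt+\epsilon$ at an explicit sample size, while its proof ends with $\alpha\,Opt+(\alpha+1)\epsilon$. With the same hypotheses, algorithm, sample size and confidence, we prove $\alpha\,Opt+2\epsilon$. This is at least as strong as the conclusion of that proof for every $\alpha\ge1$, and it gives the approximability assertion in full. Section 3.1 shows that the factor 2 cannot be replaced by 1. That example is not used in the proof.

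The devices that we combine come from earlier work. Counting descriptions by sample positions, and conditioning on the points in those positions, is due to Littlestone and Warmuth (1986). Attending only to bad solutions is familiar from Occam's razor (Blumer et al., 1987) and is used for clustering by Czumaj and Sohler (2007). Working with a difference of losses is also standard. Our products are the wealth of a bettor who stakes a fixed fraction in each round, a known form of the exponential moment method (see Jang et al., 2023; Waudby-Smith and Ramdas, 2024), and we bound them by a chord inequality in the manner of Hoeffding (1963). Finally, we apply coverage to a subsample. David, Moran and Yehudayoff (2016) use such a step for zero-one loss, to pass from realizable to agnostic compression. Here it removes α from the error term.

## 2 The setup

We use the framework of Ben-David (2007). A *sample* is a nonempty finite sequence of domain points, so repeated points count with multiplicity. As usual, all functions that occur are assumed measurable.

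**Definition 1** (Clustering problems). A *clustering problem* $(X,\mathcal T,R)$ consists of a domain $X$, a set $\mathcal T$ of clusterings of $X$, and a risk $R(P,T)\in[0,1]$, defined for every distribution $P$ on $X$ and every $T\in\mathcal T$. We write $R(S,T)$ for the risk under the empirical distribution of a sample $S$, and put $Opt(P)=\inf_T R(P,T)$.

**Definition 2** (Approximability). The problem is *α-approximable from samples* if some map $\mathcal A$ from samples to clusterings has the following property. For all $\epsilon,\delta\in(0,1)$ there is a threshold such that, for every $P$ and every $m$ above the threshold, $S\sim P^m$ satisfies $R(P,\mathcal A(S))\le\alpha\,Opt(P)+\epsilon$ with probability at least $1-\delta$.

### 2.1 Description schemes

**Definition 3** (Description schemes). Let $\ell\ge1$ and let $I$ be a nonempty finite set. An *$(\ell,I)$ description scheme* is a map $G:X^\ell\times I\to\mathcal T$. The *candidates* of a sample $S=(x_1,\dots,x_m)$ are the clusterings

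$$C_D=G(x_{j_1},\dots,x_{j_\ell},i),\qquad D=(j_1,\dots,j_\ell,i)\in\{1,\dots,m\}^\ell\times I .$$

From now on, $\mathcal A(S)$ is a candidate that minimizes $R(S,\cdot)$, with ties broken arbitrarily.

Three properties of a scheme enter the theorem.

**Completeness:** $G$ maps onto $\mathcal T$.

**Locality:** There is a function $f$ such that $R(P,G(x_1,\dots,x_\ell,i))=\mathrm E_{y\sim P}f(y,x_1,\dots,x_\ell,i)$ for all $P$, $x_1,\dots,x_\ell$ and $i$.

**Coverage:** For $\alpha\ge1$ and $\eta\ge0$, the scheme is *$(\alpha,\eta)$-covering* if every sample $S$ has a candidate $C$ with $R(S,C)\le\alpha R(S,T)+\eta$ for all $T\in\mathcal T$.

Ben-David's multiplicative coverage is the case $\eta=0$, and his additive coverage is the case $\alpha=1$. He requires them only for samples of length at least $\ell$. This is equivalent, because repeating every entry $\ell$ times changes neither the empirical risks nor the set of candidates.

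Completeness and locality give each $T\in\mathcal T$ a *loss function* $h_T$ with $R(P,T)=\mathrm E_{y\sim P}h_T(y)$ for all $P$. Taking $P$ to be a point mass shows that $0\le h_T\le1$.

## 3 The approximation theorem for general description schemes

The following statement covers Theorems 5 and 6 of Ben-David (2007), with the correction described in Section 1.1.

**Theorem 1.** *Let $G$ be a local, complete and $(\alpha,\eta)$-covering $(\ell,I)$ description scheme for $(X,\mathcal T,R)$. For every distribution $P$, every $m\ge1$ and every $\gamma>0$,*

$$P^m\big[R(P,\mathcal A(S))>\alpha\,Opt(P)+\eta+\gamma\big]\le |I|\,(6m)^\ell e^{-\gamma^2m/2}.\tag{1}$$

*In particular, if $\eta=0$, the problem is α-approximable from samples. Furthermore, if $\epsilon,\delta>0$ and*

$$m\ge\ell+\max\left\{3\frac{\ell}{\epsilon^2}\ln\frac{\ell}{\epsilon^2},\ \Big(\frac{|I|}{\delta}\Big)^{1/\ell}\right\},\tag{2}$$

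*then $R(P,\mathcal A(S))\le\alpha\,Opt(P)+\eta+2\epsilon$ with probability at least $1-\delta$.*

**Proof:** Assume $\gamma<1$ and $m\ge2\ell$, since otherwise the event in (1) is empty or the bound exceeds 1. Fix $T\in\mathcal T$, and call a clustering $C$ *bad* if $R(P,C)>\alpha R(P,T)+\eta+\gamma$. Put

$$g=\min\{1,\ \alpha h_T+\eta\},\qquad z_C=h_C-g,\qquad W=\sum_{D:\ C_D\text{ is bad}}\ \prod_{t=1}^m\big(1-\gamma z_{C_D}(x_t)\big).$$

Since $|z_C|\le1$, every factor lies in $(0,2)$. If $C$ is bad, then $\mathrm E_{y\sim P}\,z_C(y)>\gamma$.

*$W$ is small on average.* Fix $D$ and condition on the entries in the at most $\ell$ positions that it names. This determines $C_D$. If $C_D$ is bad, the factors in the other positions are independent, and each has mean at most $1-\gamma^2$. Summing over the $|I|m^\ell$ values of $D$ gives

$$\mathrm E\,W\le|I|\,(2m)^\ell(1-\gamma^2)^{m-\ell}.$$

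*$W$ is large if $\mathcal A(S)$ is bad.* Apply coverage to the subsample of entries at which $g<1$. There $g=\alpha h_T+\eta$, so we get a candidate $C$ for which $z_C$ has sum at most 0 over the subsample. (If there are no such entries, take any candidate of $S$.) At all other entries $g=1$, so $z_C\le0$. Since $C$ is also a candidate of $S$, the choice of $\mathcal A(S)$ gives

$$\sum_{t=1}^m z_{\mathcal A(S)}(x_t)\le\sum_{t=1}^m z_C(x_t)\le0 .$$

For $z\in[-1,1]$ we have

$$\ln(1-\gamma z)\ge\frac12\ln(1-\gamma^2)-\frac z2\ln\frac{1+\gamma}{1-\gamma},$$

because the left side is concave, the right side is affine, and they agree at $z=\pm1$. Summing this over $z=z_{\mathcal A(S)}(x_t)$ shows that the product belonging to $\mathcal A(S)$ is at least $(1-\gamma^2)^{m/2}$. If $\mathcal A(S)$ is bad, that product is a term of $W$.

Markov's inequality now gives

$$P^m[\mathcal A(S)\text{ is bad}]\le|I|\,(2m)^\ell(1-\gamma^2)^{m/2-\ell}\le|I|\,(2em)^\ell e^{-\gamma^2m/2}.$$

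Letting $R(P,T)$ decrease to $Opt(P)$ proves (1). The bound does not involve $P$ and tends to 0 as $m\to\infty$, which proves approximability.

Finally, assume (2) and take $\gamma=2\epsilon$. We may suppose that $\epsilon<1/2$, so that $u=\ell/\epsilon^2>4$. As $|I|\le\delta m^\ell$, the bound in (1) is at most $\delta\,\big(6(me^{-m/u})^2\big)^\ell$. The function $xe^{-x/u}$ decreases for $x\ge u$, and $m\ge3u\ln u$. Hence $me^{-m/u}\le3(\ln u)/u^2<1/3$, and the bound is less than $\delta$. $\square$

### 3.1 The constant in the error term

For fixed $\ell$, $I$ and $\delta$, Theorem 1 also gives the originally stated error $\epsilon$ under (2), once $\epsilon$ is small enough. Indeed, for $\gamma=\epsilon$ and $u=\ell/\epsilon^2\ge2$, the same calculation bounds (1) by $|I|(18\ln u/\sqrt u)^\ell$, which tends to 0 with $\epsilon$. The next example shows that this conclusion does not hold for all values of the parameters.

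**Claim 2.** *There are a clustering problem with a local, complete and $(1,0)$-covering scheme, a distribution $P$, and values $\epsilon,\delta,m$ satisfying (2), for which*

$$P^m\big[R(P,\mathcal A(S))>Opt(P)+\epsilon\big]>\delta .$$

**Proof:** Let $X=\{0,1,\dots,1500\}$. Risk is expected loss, and the clusterings are the following.

- The one-cell clustering $T_*$ has loss 1 at the point 0 and loss 0 elsewhere.
- For each $B\subseteq X\setminus\{0\}$ with $|B|\le20$, the clustering $T_B$ separates $B\cup\{0\}$ from the rest. It has loss 0 on $B\cup\{0\}$ and loss 1 elsewhere.

Take $\ell=20$ and $I=\{1,2\}$. Let $G(x_1,\dots,x_{20},1)=T_*$, and let $G(x_1,\dots,x_{20},2)=T_B$ with $B=\{x_1,\dots,x_{20}\}\setminus\{0\}$. This scheme is local and complete. It is also $(1,0)$-covering. Indeed, $T_*$ is always a candidate, and a tuple from $S$ that includes all the sampled points of $B$ describes a candidate that costs no more on $S$ than $T_B$.

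Let $\epsilon=0.33$, $\delta=e^{-158}$ and $m=2921$. The two terms of the maximum in (2) are less than 2873 and 2793, so (2) holds. Let $P$ give mass $0.33$ to the point 0 and spread the remaining mass uniformly over the other points. Then $R(P,T_*)=0.33$, so for every $B$,

$$R(P,T_B)\ge0.67\cdot\frac{1480}{1500}>0.66\ge Opt(P)+\epsilon .$$

Thus $\mathcal A$ fails whenever some candidate is cheaper on $S$ than $T_*$.

The sample contains exactly 1421 zeros with probability

$$\binom{2921}{1421}(0.33)^{1421}(0.67)^{1500}>e^{-157}.$$

(By Stirling's formula, the logarithm of the left side lies between $-156.8$ and $-156.7$.) Condition on this event. The other 1500 entries are then independent and uniform over the 1500 nonzero points. Let $M$ be the number of nonzero points drawn at least four times. Its mean is

$$\mu=1500\,\Pr[\mathrm{Bin}(1500,1/1500)\ge4]\in(28,29).$$

Given that one point is drawn $c$ times, the count of another is distributed as $\mathrm{Bin}(1500-c,1/1499)$, whose upper tail decreases with $c$. The indicators that make up $M$ are therefore negatively correlated, and $\mathrm{Var}\,M\le\mu$. By Chebyshev's inequality, $\Pr[M\le19]\le29/81<1/2$.

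When $M\ge20$, some candidate $T_B$ has total loss at most $1500-80=1420$ on $S$, while $T_*$ has total loss 1421. The failure probability thus exceeds $e^{-157}/2>\delta$. $\square$

## 4 Applications to *K*-median and *K*-means

Let $(X,d)$ be a metric space of diameter at most 1. A clustering is specified by centers $c_1,\dots,c_k\in X$, not necessarily distinct, and its loss at $y$ is $\min_j d(y,c_j)^p$. The case $p=1$ is $K$-median and the case $p=2$ is $K$-means. Listing the centers gives a local and complete scheme with $\ell=k$ and $|I|=1$. We recover Ben-David's approximation factors for these problems.

**Corollary 3.** *If $m\ge2\epsilon^{-2}\big(k\ln(6m)+\ln(1/\delta)\big)$, then with probability at least $1-\delta$ the empirically best $k$ centers chosen from the sample have risk at most $2^p\,Opt(P)+\epsilon$.*

**Proof:** We check coverage by the usual triangle inequality argument. Replace each center $c$ of an arbitrary clustering by a nearest sample point $c'$. Every sample point $y$ satisfies $d(y,c')\le d(y,c)+d(c,c')\le2d(y,c)$. The cheapest candidate therefore costs at most $2^p$ times as much on the sample as any clustering, so the scheme is $(2^p,0)$-covering. Apply (1) with $\gamma=\epsilon$. $\square$

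### 4.1 Consequences for running time

For $\epsilon\le1/2$, the condition of Corollary 3 is met by some $m=O\big(\epsilon^{-2}(k\ln(k/\epsilon)+\ln(1/\delta))\big)$. Let $P$ be uniform over a finite input set, and suppose that drawing a point and evaluating a distance take constant time. Exhaustive search then finds the centers in time $O(km^{k+1})$, whatever the size of the input.

## 5 Conclusions

The approximation theorem for description schemes follows from one first-moment calculation. Coverage bounds the learner's total loss on the sample by that of a fixed function $g$. A candidate whose true risk is well above the mean of $g$ is unlikely to meet this bound. Since $g$ takes values in $[0,1]$ for every α and η, the same sample size works for all coverage parameters.

The part of the classical argument that remains is the count of $|I|m^\ell$ descriptions, which produces the logarithm in the sample size. Hanneke and Kontorovich (2018) show that such a logarithm is unavoidable in the closely related setting of agnostic sample compression.

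## References

Ben-David, S. (2007). A framework for statistical clustering with constant time approximation algorithms for K-median and K-means clustering. *Machine Learning, 66*, 243–257.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters, 24*, 377–380.

Czumaj, A., & Sohler, C. (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms, 30*, 226–256.

David, O., Moran, S., & Yehudayoff, A. (2016). On statistical learning via the lens of compression. arXiv:1610.03592.

Graepel, T., Herbrich, R., & Shawe-Taylor, J. (2005). PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning, 59*, 55–76.

Hanneke, S., & Kontorovich, A. (2018). A new lower bound for agnostic learning with sample compression schemes. arXiv:1805.08140.

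Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Jang, K., Jun, K.-S., Kuzborskij, I., & Orabona, F. (2023). Tighter PAC-Bayes bounds through coin-betting. arXiv:2302.05829.

Littlestone, N., & Warmuth, M. K. (1986). Relating data compression and learnability. Unpublished manuscript.

Mishra, N., Oblinger, D., & Pitt, L. (2001). Sublinear time approximate clustering. In *Proceedings of the Symposium on Discrete Algorithms, SODA* (pp. 439–447).

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding machine learning: From theory to algorithms*. Cambridge University Press.

Waudby-Smith, I., & Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B, 86*, 1–27.
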